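# The Capacity of a Loss Function: Optimal Label Inference from Arbitrary Noisy Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss scores computed on a hidden test set leak its labels. For many losses a single score can reveal all $N$ labels, but only if it carries $\Omega(N)$ bits. We determine how many scores are needed in general. Our result covers every loss that is an average over datapoints, every set of allowed predictions and every noise bound, for any fixed number of classes. We give a necessary and sufficient condition for exact label inference. Under this condition the optimal number of queries is $(1+o(1))Q$, where $Q$ is an explicit function of the entropy of a single rounded score, provided $Q$ grows faster than every power of $\log N$. A non-adaptive attack achieves this number against any bounded noise. No adaptive attack does better, even against a curator who only rounds. When scores carry $O(\log N)$ bits, the optimum is achieved in polynomial time. The main tool is a dichotomy between entropy and anti-concentration for random sums over an arbitrary set of reals, proved with inequalities for Gaussians on lattices.

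## 1 Introduction

A curator keeps the labels of $N$ test points secret and scores the predictions that a modeler sends in. Leaderboards work this way, as do evaluation services for sensitive data. The curator picks the loss. It may restrict the predictions, for example by clipping them or fixing a number format, and it may perturb each score. How many scores can it release before the modeler knows every label?

Aggarwal et al. [2022] asked when label inference is possible from an arbitrary noisy loss. They showed that one query suffices exactly when some prediction vector keeps the scores of all labelings far apart, a property they call codomain separability. They constructed such vectors for Bregman and cross-entropy losses. These vectors necessarily need an exponentially large ratio between the range of the score and the noise. At realistic precision their attacks recover a few labels per query, and the best possible rate was left undetermined. We determine it here.

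**Overview of Our Results and Techniques.** For a set $S$ of classes, let $C_S$ be the largest entropy that one score can have when it is rounded to the noise level, the labels are random in $S$, and the class counts are known. We call $C_S$ the *capacity* of the loss on $S$, and put
$$Q=\max_{|S|\ge2}\frac{N\ln|S|}{C_S}.$$

- Exact inference is possible if and only if one can detect the change of one label and the swap of two (Proposition 1).
- It then takes $(1+o(1))Q$ queries, with or without adaptivity, unless polylogarithmically many already suffice. At higher noise, the same formula governs recovery of almost all labels as long as $Q=o(N/\ln\ln N)$ (Theorem 1).
- For scores of logarithmic bit length, exact inference from $(1+o(1))Q$ queries takes polynomial time (Theorem 3).

Capacity is not a function of the range and the noise alone. It depends on the additive relations among the loss values (Corollary 1). Since these relations are arbitrary, no local limit theorem is available.

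Two further obstacles arise. An attack needs every distant pair of labelings to collide rarely, which high entropy does not guarantee. Also, replies create correlations among the labels, so an adaptive query can have conditional entropy above $C_S$. We handle the first obstacle by showing that the best collision exponent and the best entropy agree to first order for every set of reals (Theorem 2). We handle the second by extending the attack from labelings to all integer vectors and weighing its transcripts with a Gaussian.

**Defenses.** Theorem 1 tells a curator the query budget at which full reconstruction becomes possible. It also shows that, to first order, no bounded perturbation delays full reconstruction longer than plain rounding does. Staying under the budget does not protect individual labels. That requires a guarantee such as differential privacy.

**Related Work.** Reconstruction from noisy sums goes back to Dinur and Nissim [2003], and attacks on log-loss to Whitehill [2018]. For noisy binary log-loss, Aggarwal et al. [2021] gave a polynomial-time attack with $O(N/\log N+N/\log(\phi/N\tau))$ queries, at $\phi$ bits of precision and noise $\tau$.

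Sharp constants are known for certain integer scores. Deterministic non-adaptive coin weighing takes $(2+o(1))N/\log_2N$ queries [Erdős and Rényi, 1963; Lindström, 1964; Cantor and Mills, 1966]. Jiang and Polyanskii [2019] obtained $(2+o(1))N/\log_KN$ for integer score matrices that satisfy an arithmetic progression condition, and conjectured it for all nondegenerate integer matrices. Corollary 1 gives this value for all such matrices when the attack may be randomized. We make no claim about their deterministic conjecture. Li and Wang [2021] determined the non-adaptive complexity of coin weighing with large adversarial noise up to a factor of four.

We use several known tools. The Gaussian inequalities come from Regev and Stephens-Davidowitz [2017] and D. Aggarwal et al. [2015]. Random queries follow Erdős and Rényi [1963] and Chvátal [1983], and we analyze them by the Fourier method of Halász [1977]. Greedy selection of generators is familiar from inverse Littlewood–Offord theory [Tao and Vu, 2010]. Our adaptive bound is a discrete relative of the fact that adaptivity helps little for linear problems on symmetric convex sets [Gal and Micchelli, 1980]. The efficient attack uses the triangular Fourier design of Bshouty [2009], Parseval's identity as in Dwork and Yekhanin [2008], and a median sketch [Cormode and Muthukrishnan, 2005].

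## 2 Reducing Robust Label Inference to the Entropy of One Score

Fix the number of classes $K\ge2$. Let $\Theta$ be any nonempty set of predictions and $\ell:[K]\times\Theta\to\mathbb R$ any function. On a labeling $\sigma\in[K]^N$, a query $\theta\in\Theta^N$ has score
$$f(\sigma,\theta)=\frac1N\sum_{i=1}^N\ell(\sigma_i,\theta_i).$$
Up to a term known to the modeler, this includes all linearly-decomposable and cross-entropy losses of Aggarwal et al. [2022].

The curator answers each query on receipt with a number at distance less than $\tau$ from the score. The error may depend on $\sigma$ and on all queries so far. Attacks may be randomized. An attack is *non-adaptive* if its queries do not depend on the replies.

Throughout, $N$ is large in terms of $K$, while $\ell$, $\Theta$ and $\tau$ may depend on $N$ arbitrarily. Entropies are in nats. Implied constants depend only on $K$ unless we say otherwise. Proofs omitted from this section are in Appendix A.

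**Identifiability.** For $p\in\Theta$, write $\Delta_{yy'}(p)=\ell(y,p)-\ell(y',p)$. For $S\subseteq[K]$, always with $|S|\ge2$, define the set of *second differences*
$$D_S=\{\Delta_{yy'}(p)-\Delta_{yy'}(p'):\ y,y'\in S,\ p,p'\in\Theta\}.$$

**Definition 1.** The loss is *identifiable* at noise $\tau$ if, for all $y\ne y'$:

- (I1) some $p$ has $|\Delta_{yy'}(p)|\ge2N\tau$;
- (I2) some $p,p'$ have $|\Delta_{yy'}(p)-\Delta_{yy'}(p')|\ge2N\tau$.

Let $\Theta_0$ be a set of at most $3K^2$ predictions that witness these conditions. If the conditions fail, let $\Theta_0$ be any singleton.

**Proposition 1.** *If the loss is not identifiable, the curator can make two labelings indistinguishable under any number of queries. Suppose it is identifiable, and draw the coordinates of $\theta$ independently so that each takes every value in $\Theta_0$ with probability at least $c$. Then any $\sigma\ne\sigma'$ satisfy $|f(\sigma,\theta)-f(\sigma',\theta)|\ge2\tau$ with probability at least $c^2$.*

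**Capacity.** Let $\operatorname{hist}(\sigma)$ be the vector of class counts. It carries only $O(\ln N)$ nats in total, so we do not credit it to every query.

**Definition 2.** With $\sigma$ uniform on $S^N$, let
$$C_S=\max_{\theta\in\Theta^N}H\big(\lfloor f(\sigma,\theta)/\tau\rfloor\ \big|\ \operatorname{hist}(\sigma)\big),\qquad Q=\max_S\frac{N\ln|S|}{C_S}\in[1,\infty].$$

**Theorem 1 (Capacity theorem).** *There are constants $A,\eta_0>0$, depending only on $K$, with the following property. Let $q>1$ satisfy*
$$\eta:=\Big(\frac1{\ln q}+\frac qN\Big)\ln\ln N\le\eta_0 .$$

*(a) If $q\ge Q$, there is a non-adaptive attack with at most $(1+A\eta)q$ queries such that, for every $\sigma$ and every curator, the following holds with probability at least $1-1/N$. The attack mislabels at most $N/\ln^2N$ datapoints, and it mislabels none if the loss is identifiable.*

*(b) If $q\le Q$, there is a set $S$ such that the following holds when $\sigma$ is uniform on $S^N$ and the curator replies $\tau\lfloor f/\tau\rfloor$. Every adaptive attack with at most $(1-A\eta)q$ queries mislabels more than $N/\ln^2N$ datapoints, with probability at least $1-e^{-N/\ln N}$.*

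*(c) If the loss is identifiable, then $Q\le AN/\ln N$.*

Take $q=Q$. If exact inference is possible at all and $Q=(\ln N)^{\omega(1)}$, its query complexity is $(1+o(1))Q$. When $Q=N^{\Omega(1)}$, the relative error is $O(\ln\ln N/\ln N)$. When $Q$ is polylogarithmic, part (a) shows that polylogarithmically many queries suffice.

**Role of Arithmetic Precision.** Limited precision in the predictions or the per-point losses is part of $\Theta$ and $\ell$. Limited precision in the reported score is part of $\tau$. Exact scores are also covered. For fixed $N$, queries induce only finitely many partitions of $[K]^N$, so exact scores behave like every sufficiently small $\tau>0$.

For many losses, $Q$ has a closed form.

**Corollary 1.** *Let $\ell$ be bounded and independent of $N$, and let $\tau=N^{-\alpha}$ for a fixed $\alpha>1/2$. Let $r_S\ge1$ be the dimension, possibly infinite, of the span of $D_S$ over $\mathbb Q$. Suppose each $D_S$ either contains an interval or is a finite set of algebraic numbers. Then*
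$$Q=(1+o(1))\,\frac N{\ln N}\,\max_S\frac{\ln|S|}{\min\{r_S/2,\ \alpha-1/2\}}.$$
*For exact scores and finite $\Theta$, this holds with $\alpha=\infty$ and arbitrary real loss values.*

For example, take binary labels, exact scores and predictions in $\{0.01,\dots,0.99\}$. The squared Euclidean loss has rank $1$, so it needs $(2+o(1))N/\log_2N$ queries. Log-loss has rank $24$, spanned by the logarithms of the primes below $100$ other than $5$. It needs only $(1/12+o(1))N/\log_2N$ queries.

The maximum over $S$ is necessary. If $\Theta=\{0,1\}$, the three classes have losses $0,\ p,\ \sqrt2\,p$, and scores are exact, then it is attained only at pairs.

## 3 Spread Sets and Optimal Label Inference

From now on we rescale $\ell$ so that $N\tau=1$. The modeler then sees $F(\sigma,\theta)=\sum_i\ell(\sigma_i,\theta_i)$ with error less than $1$. Proofs omitted from this section are in Appendix B.

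### 3.1 Establishing a Dichotomy

Let $P_t$ be the law of the difference of two independent Poisson variables of mean $t/2$. It has variance $t$ and characteristic function $u\mapsto e^{-t(1-\cos u)}$. Let $\xi$ be a centered Gaussian of variance $2$, so that $\mathbb E\,e^{\mathrm i\xi y}=e^{-y^2}$. For $w\in\mathbb R^n$ and $X\sim P_t^{\otimes n}$, define the *collision exponent*
$$\mathcal E(w,t)=-\ln\mathbb E\,e^{-\langle w,X\rangle^2}=-\ln\mathbb E_\xi\exp\Big(-t\sum_j(1-\cos\xi w_j)\Big).$$
It is nondecreasing in $t$. Jensen's inequality gives $\mathcal E(w,\beta t)\ge\beta\,\mathcal E(w,t)$ for $0\le\beta\le1$.

**Definition 3.** A set $D\subseteq\mathbb R$ is *$(B,\lambda)$-spread* if some $w\in D^n$ with $1\le n\le B\ln^2N$ has $\mathcal E\big(w,N/(\lambda n)\big)\ge B$.

**Definition 4.** Let $\mathcal H(D)$ be the supremum of $H(\lfloor\sum_iX_iu_i\rfloor)$ over finite families of independent discrete random pairs $(X_i,u_i)\in\mathbb Z\times D$ such that each $X_iu_i$ is symmetric and $\sum_i\mathbb EX_i^2\le N\ln^2N$.

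Spread says that some walk with far fewer than $N$ steps rarely ends near the origin. The quantity $\mathcal H$ bounds the entropy of all walks, even those with far more than $N$ steps. The next theorem shows that the two nearly coincide.

**Theorem 2 (Dichotomy).** *Let $\lambda\ge\ln^3N$, $B\ge1$ and $R:=N/B\ge\lambda^6$. If $D\subseteq\mathbb R$ is not $(B,\lambda)$-spread, then*
$$\mathcal H(D)\le B+O\Big(B\,\frac{\ln\lambda}{\ln R}+\ln\lambda\Big).$$

When $D_S$ is spread, we fix a witness $w_S\in D_S^{n_S}$ and put $t_S=N/(\lambda n_S)$. We write $p_{S,j},p'_{S,j}$ for two predictions that produce its $j$th entry.

### 3.2 Establishing the Query Complexity

Spread gives an attack, and a bound on $\mathcal H$ limits all attacks.

**Lemma 1.** *Let $\lambda=\ln^3N$ and $\ln N\le q\le N/20$. Suppose every $D_S$ is $(N\ln|S|/q,\lambda)$-spread. Then some non-adaptive attack with $(1+O(1/\ln N+q/N))q$ queries has the guarantees of Theorem 1(a). Moreover, $Q\le(1+O(1/\ln N+q/N))q$.*

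**Lemma 2.** *(a) $C_S\le\mathcal H(D_S)+2$.*

*(b) Let $\sigma$ be uniform on $S^N$ and let the curator reply $\lfloor F\rfloor$. An adaptive attack with $m$ queries mislabels at most $N/\ln^2N$ datapoints with probability at most*
$$\exp\big(m(\mathcal H(D_S)+3)-N\ln|S|+O(N/\ln N)\big).$$

*Proof of Theorem 1.* Put $\lambda=\ln^3N$. Let $q'\in[q/2,2q]$ and $B_S=N\ln|S|/q'$. If $\eta_0$ is small, then $\ln N\le q'\le N/20$, $N/B_S\ge\lambda^6$ and $\eta\ge1/\ln N$. By Theorem 2, either $D_S$ is $(B_S,\lambda)$-spread or
$$\mathcal H(D_S)+3\le(1+O(\eta))B_S.\tag{1}$$
Choose a large constant $A_1$, and then require $\eta_0\le1/(2A_1)$.

(a) Take $q'=(1+A_1\eta)q$. Since $q\ge Q$, we have $C_S\ge(1+A_1\eta)B_S$ for every $S$. By Lemma 2(a), this rules out (1). So every $D_S$ is spread, and Lemma 1 applies with $q'$.

(b) Take $q'=(1-A_1\eta)q$. If every $D_S$ were spread, Lemma 1 would give $Q<q$. So (1) holds for some $S$. Lemma 2(b) then gives the claim once $A$ is large.

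(c) By (I2), every $D_S$ contains some $w$ with $|w|\ge2$. The variable $\xi w$ modulo $2\pi$ has bounded density, so $e^{-\mathcal E(w,t)}=O(t^{-1/2})$. Hence $\mathcal E(w,N/\lambda)\ge\frac13\ln N$. Apply Lemma 1 with $3N\ln K/\ln N$ in place of $q$. ∎

## 4 Polynomial Time Label Inference

The decoder of Lemma 1 searches over all labelings. We now remove this search without changing the leading constant.

**Theorem 3.** *Fix $a>0$. Suppose the loss is identifiable and $Q\ge N/(a\ln N)$. There is a non-adaptive attack with $(1+o(1))Q$ queries that recovers every $\sigma$, against every curator, with probability $1-o(1)$. It uses $N^{O(1)}$ arithmetic operations, given the loss values of $O(\ln^3N)$ predictions that depend only on $(\ell,N,\tau)$.*

Here constants may also depend on $a$. The condition on $Q$ holds whenever the range of $\ell$ is at most $N^{O(1)}\tau$, because then $C_S=O(\ln N)$. The short list of predictions plays the role of the separating vector that the attacks of Aggarwal et al. [2022] are given.

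**Parameters.** Let $\kappa=\lceil\ln^{2/3}N\rceil$ and $\lambda=2^{8\kappa}$. By Theorem 1(c), $Q=\Theta(N/\ln N)$. For $B=\Theta(\ln N)$, the error term in Theorem 2 is $O(\kappa)=o(B)$. So Theorem 2 and Lemma 2(a) give $q=(1+o(1))Q$ such that every $D_S$ is $(B_S,\lambda)$-spread, with $B_S=N\ln|S|/q$ and $n_S=O(\ln^3N)$.

The list consists of $\Theta_0$ and all the $p_{S,j},p'_{S,j}$. Fix $p_0\in\Theta_0$, and set
$$b=\lfloor N/q-10\kappa\rfloor,\qquad h=\lfloor\log_2(N/\ln^2N)\rfloor,\qquad k=\lceil2^{-\kappa}N\rceil .$$
The queries are sent in three stages.

**Stage 1: Frames.** A *frame* is a group of $2^h$ queries indexed by $x\in\{\pm1\}^h$. Call $I\subseteq[h]$ *central* if $\big||I|-h/2\big|\le\kappa$. Split the datapoints into $\lceil N/b\rceil$ blocks of size at most $b$. Give each block its own pair (frame, central set), using as few frames as possible. Outside its frame, a datapoint always receives the prediction $p_0$.

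For a datapoint $i$ with central set $I$, draw independent integers $X_{i,S,j}\sim P_{Kt_S}$ for all $S$ and $j\le n_S$. Within its frame, its prediction depends only on $x_I$, as follows.

1. Match the patterns in $\{\pm1\}^I$ of product $+1$ with those of product $-1$.
2. For each $(S,j)$, reserve $|X_{i,S,j}|$ matched pairs. In each of them, predict $p_{S,j}$ on the pattern whose product is the sign of $X_{i,S,j}$, and $p'_{S,j}$ on the other.
3. Predict $p_0$ on all remaining patterns.

If there are too few pairs, we say that $i$ *overflows*, and we always predict $p_0$ for it.

We will see that one Fourier coefficient of the replies measures
$$G(\sigma)=\sum_{i\in\text{block}}\ \sum_{S,j}X_{i,S,j}\big(\ell(\sigma_i,p_{S,j})-\ell(\sigma_i,p'_{S,j})\big),\tag{2}$$
once the blocks with larger $|I|$ are known. This number usually determines the labels of the block.

**Stage 2: Repair.** A *layer* consists of all datapoints with a given value of $|I|$. For each pair $e$ of classes, let $p_e,p'_e\in\Theta_0$ witness (I2). For each layer and each $e$, repeat the following $O(\ln N)$ times. Send the datapoints of the layer independently into $10k$ random buckets. For each bucket, query $p_e$ on the bucket and $p'_e$ on all other datapoints.

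**Stage 3: Check.** Send $O(\ln N)$ uniformly random queries from $\Theta_0^N$.

The decoder tries every possible histogram. For each, it processes the layers in decreasing order of $|I|$. It guesses each block by searching its at most $K^b$ labelings, and it repairs the layer before moving on. Stage 3 selects among the resulting candidates. Appendix C gives the details.

**Concluding Remarks.** The entropy of a single score determines the cost of label inference to first order, for every loss that averages over datapoints. We have not determined the leading constant when $Q$ is polylogarithmic or when $K$ grows with $N$. Metrics such as AUC, which are not averages over datapoints, lie outside our model. We also leave open whether the optimum can always be reached in polynomial time when scores carry $\omega(\log N)$ bits.

## Appendix A: Missing Details from Section 2

**Proof of Proposition 1.** Rescale so that $N\tau=1$.

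If (I1) fails for $y,y'$, take two labelings that differ by changing one $y$ to $y'$. If (I2) fails, take two that differ by swapping a $y$ and a $y'$. In either case their values of $F$ differ by less than $2$ on every query. The midpoint is therefore a valid reply for both.

Now assume identifiability. If $\sigma,\sigma'$ differ in one coordinate, (I1) gives the claim. Otherwise, pick two coordinates where they differ and condition on all other predictions. By (I2), as the two remaining predictions range over $\Theta_0$, the values of $F(\sigma,\theta)-F(\sigma',\theta)$ form a set of diameter at least $4$. One of these values has absolute value at least $2$, and it occurs with probability at least $c^2$. ∎

**Proof of Corollary 1.** Constants here may depend on $\ell$, $\alpha$ and a small $\varepsilon>0$. Put $\delta=N\tau$ and $c_S=\min\{r_S/2,\alpha-1/2\}$.

By (5) below, $Nf$ equals a function of the query and the histogram, plus a sum $Y$ of $N$ independent variables with values in $D_S$. An integer variable of variance $v$ has entropy at most $\frac12\ln(v+1)+O(1)$. Apply this to $\lfloor Y/\delta\rfloor$, which has variance $O(N^{2\alpha-1})$. When $D_S$ is finite, apply it also to the $r_S$ coordinates of $Y$ in a basis of the group generated by $D_S$. These have variance $O(N)$. We obtain $C_S\le c_S\ln N+O(1)$, which is the lower bound on $Q$.

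For the upper bound, choose $w\in D_S^r$ with algebraic entries that are linearly independent over $\mathbb Q$. Take $r=r_S$ in the finite case, and any fixed $r>2\alpha$ in the interval case. Let $t=N/(r\ln^3N)$. By Lemma 1 it suffices to show that
$$\mathcal E(w/\delta,t)\ge(c_S-\alpha\varepsilon-o(1))\ln N.$$

The vector $X\sim P_t^{\otimes r}$ has atoms of mass $O(t^{-r/2})$. It lies in $[-\sqrt N,\sqrt N]^r$ except with probability $N^{-\omega(1)}$. We count the integer points $z$ of this box for which $\langle w,z\rangle$ lies in a given interval of length $\delta$.

If $\delta\ge1$ or $r=1$, there are $O(1+\delta N^{(r-1)/2})$ of them. Otherwise we use the theorem of Schmidt [1970], which states that $|\langle w,z\rangle|=\Omega(|z|^{-(r-1+\varepsilon)})$ for nonzero $z\in\mathbb Z^r$. It implies that our points are $\Omega(\delta^{-1/(r-1+\varepsilon)})$-separated. They also lie within $O(1)$ of a hyperplane, so there are $O(1+\delta^{1-\varepsilon}N^{(r-1)/2})$ of them.

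In all cases, $\langle w/\delta,X\rangle$ falls in any unit interval with probability at most $N^{-c_S+\alpha\varepsilon+o(1)}$. Summing against $e^{-y^2}$ proves the bound.

For exact scores, take any $r_S$ rationally independent elements and let $\delta\to0$. Then $e^{-\mathcal E(w/\delta,t)}\to\Pr[X=0]=O(t^{-r_S/2})$. ∎

## Appendix B: Missing Details from Section 3

### B.1 Gaussians on Lattices

For a lattice $L$ of any rank in a Euclidean space, put
$$\rho_s(L+x)=\sum_{z\in L}e^{-|z+x|^2/s},\qquad g_s(x)=\ln\frac{\rho_s(L)}{\rho_s(L+x)}.$$
The function $g_s$ is even and $L$-periodic. In the next lemma, (G2) is the inequality of Regev and Stephens-Davidowitz [2017]. The other parts are standard or follow from the identity used there and by D. Aggarwal et al. [2015]. We include the proofs.

**Lemma 3.** *For all $s>0$ and all $x,y$:*

- (G1) $0\le g_s(x)\le|x|^2/s$.
- (G2) $g_s(x+y)+g_s(x-y)\le2g_s(x)+2g_s(y)$.
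- (G3) $g_{2s}(x)\le g_s(x)/2$.
- (G4) $\rho_{2s}(L)^2\le\rho_s(L)\,\rho_{4s}(L)$.

*Proof.* The lower bound in (G1) follows from Poisson summation in the span of $L$. The upper bound follows by pairing $z$ with $-z$.

The map $(z,z')\mapsto(\frac{z+z'}2,\frac{z-z'}2)$ is a bijection from $L^2$ onto the pairs of points of $\frac12L$ that are congruent modulo $L$. The parallelogram law therefore gives
$$\rho_{2s}(L+x)\,\rho_{2s}(L+y)=\sum_{c\in\frac12L/L}\rho_s\Big(L+c+\frac{x+y}2\Big)\,\rho_s\Big(L+c+\frac{x-y}2\Big).\tag{3}$$

Taking $y=0$ shows that $\sum_c\rho_s(L+c+x/2)^2=\rho_{2s}(L+x)\rho_{2s}(L)$ for every $x$. Cauchy–Schwarz applied to (3) now gives (G2) at parameter $2s$, and hence at every parameter.

For $c\in\frac12L$ we have $g_s(x+c)=g_s(x-c)$. So (G2) gives $g_s(x+c)\le g_s(x)+g_s(c)$. By (3),
$$\rho_{2s}(L+x)^2=\sum_c\rho_s(L+c+x)\rho_s(L+c)\ge e^{-g_s(x)}\sum_c\rho_s(L+c)^2=e^{-g_s(x)}\rho_{2s}(L)^2.$$
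This is (G3).

Finally, (G1) gives $\sum_c\rho_s(L+c)^2\le\rho_s(L)\rho_s(\frac12L)=\rho_s(L)\rho_{4s}(L)$. This is (G4). ∎

Let $\mathcal G_s$ be the law on $\mathbb Z$ proportional to $e^{-z^2/s}$. For $s\ge1$ it has variance $O(s)$.

### B.2 Proof of Theorem 2

Choose powers of two $V=2^J\in[\lambda^2R,\,2\lambda^2R)$ and $v=2^j\in(R/(4\lambda^2),\,R/(2\lambda^2)]$. Then
$$\ln V\le2\ln R,\qquad j=\Omega(\ln R),\qquad J-j=O(\ln\lambda).$$
Put $n_0=\lceil4B+2\ln V\rceil$, and note that $n_0\le B\ln^2N$.

For $w\in D^n$, consider the lattice $L_w=\{(z,\sqrt V\langle w,z\rangle):z\in\mathbb Z^n\}\subset\mathbb R^{n+1}$. With $Z\sim\mathcal G_s^{\otimes n}$, define
$$\Phi_s(w)=\ln\frac{\rho_s(\mathbb Z^n)}{\rho_s(L_w)}=-\ln\mathbb E\,e^{-(V/s)\langle w,Z\rangle^2}.$$
For $y\in\mathbb R$, let $\gamma_s(y)=g_s((0,\sqrt Vy))$, computed for the lattice $L_w$. Equivalently,
$$e^{-\gamma_s(y)}=e^{\Phi_s(w)}\,\mathbb E\,e^{-(V/s)(\langle w,Z\rangle+y)^2}.$$

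**Step 1: Using that $D$ is not spread.** We claim that
$$\Phi_s(w)<B+\tfrac12\ln(V/s)\qquad\text{whenever }n\le n_0\text{ and }1\le s\le v.\tag{4}$$
This is trivial for $n=0$, so let $n\ge1$. For $|u|\le\pi$, Poisson summation and (G1) give
$$\mathbb E\cos(uZ_1)=\frac{\rho_{4/s}(2\pi\mathbb Z+u)}{\rho_{4/s}(2\pi\mathbb Z)}\ge e^{-su^2/4}\ge e^{-2s(1-\cos u)}.$$
By periodicity, the outer inequality holds for all $u$.

We have $e^{-\Phi_s(w)}=\mathbb E_{\xi'}\prod_i\mathbb E\cos(\xi'w_iZ_i)$, where $\xi'$ is a centered Gaussian of variance $2V/s$. The density of $\xi'$ is everywhere at least $\sqrt{s/V}$ times that of $\xi$. Hence
$$\Phi_s(w)\le\mathcal E(w,2s)+\tfrac12\ln(V/s).$$
Since $2s\le R/\lambda^2\le N/(\lambda n)$ and $D$ is not spread, $\mathcal E(w,2s)<B$. This proves (4).

**Step 2: Choosing generators.** Start with the empty tuple $w$. While some $u\in D$ has $\gamma_1(u)>1$, append $u$ to $w$.

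For $Z'\sim\mathcal G_1$ we have $\Pr[Z'=\pm1]>0.41$. Since $\gamma_1\ge0$, each step satisfies
$$e^{\Phi_1(w)-\Phi_1(w,u)}=\mathbb E\,e^{-\gamma_1(uZ')}\le1-0.41(1-e^{-1})<e^{-1/4}.$$
After $n_0$ steps we would have $\Phi_1\ge B+\frac12\ln V$, contradicting (4). So the process stops at a tuple $w$ of length $n<n_0=O(B+\ln R)$.

Fix this $w$. It has $\gamma_1\le1$ on $D$. Applying (G3) $J$ times gives
$$\gamma_V(u)\le1/V\qquad\text{for all }u\in D.$$

**Step 3: Passing from $v$ to $V$.** By (G4), the sequence
$$\Psi_i=\tfrac n2\ln(\pi2^i)-\ln\rho_{2^i}(L_w)$$
is concave in $i$. Poisson summation gives $0\le\ln\rho_s(\mathbb Z)-\frac12\ln(\pi s)\le1/s$ for $s\ge1$. Thus $0\le\Phi_{2^i}-\Psi_i\le n/2^i$. In particular, $\Psi_0\ge-n$ and $\Psi_j\le\Phi_v$. Concavity and (4) now yield
$$\Phi_V\le\Phi_v+\frac{J-j}{j}(\Phi_v+n)+\frac nV\le B+O\Big(B\frac{\ln\lambda}{\ln R}+\ln\lambda\Big).$$

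**Step 4: Bounding the entropy.** Write $\gamma=\gamma_V$. We use two consequences of (G2).

First, the sequence $x^2\gamma(u)-\gamma(xu)$, for $x=0,1,2,\dots$, is convex and vanishes at $0$ and $1$. So $\gamma(xu)\le x^2\gamma(u)$ for all integers $x$. Second, $\mathbb E\gamma(y+U)\le\gamma(y)+\mathbb E\gamma(U)$ for every symmetric random variable $U$.

Therefore any sum $Y=\sum_iX_iu_i$ as in Definition 4 satisfies
$$\mathbb E\gamma(Y)\le\frac1V\sum_i\mathbb EX_i^2\le\frac B\lambda .$$
By (G1), $0\le\gamma(y)\le y^2$. So (G2) gives $\gamma(\lfloor Y\rfloor)\le2\gamma(Y)+2$.

For every real $y$ we have $\sum_{x\in\mathbb Z}e^{-(x+y)^2}\le\rho_1(\mathbb Z)<2$. It follows that $\sum_{x\in\mathbb Z}e^{-\gamma(x)}\le2e^{\Phi_V}$. By Gibbs' inequality,
$$H(\lfloor Y\rfloor)\le\mathbb E\gamma(\lfloor Y\rfloor)+\ln\sum_{x\in\mathbb Z}e^{-\gamma(x)}\le\Phi_V+2B/\lambda+3 .$$
Since $\lambda\ge\ln R$, Step 3 completes the proof. ∎

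### B.3 Proof of Lemma 1

For a pair $e=\{y,y'\}$, write $w^e_{S,j}=\Delta_{yy'}(p_{S,j})-\Delta_{yy'}(p'_{S,j})$. Its sign will not matter. Let $\Gamma$ be a connected graph on $S$. Then $w_{S,j}$ is a signed sum of the $w^e_{S,j}$ along a path in $\Gamma$. Subadditivity of $|\sin|$ and Cauchy–Schwarz give the *path inequality*
$$1-\cos\xi w_{S,j}\le K\sum_{e\in\Gamma}(1-\cos\xi w^e_{S,j}).$$

**The attack.** Draw all coordinates of all $m$ queries independently, as follows. With probability $1/2$, use a uniform element of $\Theta_0$. Otherwise choose $S$ uniformly, then $j\le n_S$ uniformly, then one of $p_{S,j},p'_{S,j}$ uniformly.

Output any labeling consistent with all replies. A labeling $\sigma'$ can be output only if it *collides* with $\sigma$ on every query, meaning that $T=F(\sigma,\theta)-F(\sigma',\theta)$ has $|T|<2$.

**One query.** Put $B_S=N\ln|S|/q$ and $k_0=K2^{K+3}N/\lambda$. Let $k_e$ count the coordinates with $\{\sigma_i,\sigma'_i\}=e$. For any $S$, the term of $T$ at such a coordinate has characteristic function of modulus at most
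$$1-\frac{2^{-K-1}}{n_S}\sum_j\big(1-|\cos(\xi w^e_{S,j}/2)|\big)\le\exp\Big(-\frac{2^{-K-3}}{n_S}\sum_j(1-\cos\xi w^e_{S,j})\Big).$$

Suppose the pairs $e\subseteq S$ with $k_e\ge\beta k_0$ form a connected graph on $S$, where $0<\beta\le1$. Multiplying over coordinates and using the path inequality gives
$$\Pr[|T|<2]\le e^4\,\mathbb E\,e^{-T^2}\le e^{4-\mathcal E(w_S,\beta t_S)}\le e^{4-\beta B_S}.$$

**Distant labelings.** Call $e$ *heavy* if $k_e\ge k_0$, and suppose some pair is heavy. The heavy pairs partition $[K]$ into connected components. Let $S$ be a largest one.

At most $K^2k_0\le N/\ln^2N$ coordinates have $\sigma_i$ and $\sigma'_i$ in different components. So at most $|S|^Ne^{O(N/\ln N)}$ labelings $\sigma'$ produce a given partition. Each of them collides on all queries with probability at most $e^{-m(B_S-4)}$. There are $O(1)$ partitions.

Hence some $m=(1+O(1/\ln N+q/N))q$ with $m\ge q$ excludes all these labelings, except with probability $1/(2N)$. Every remaining labeling is within distance $N/\ln^2N$ of $\sigma$.

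**Close labelings.** Assume identifiability. Let $\sigma'$ be at distance $d\ge1$ from $\sigma$, with no heavy pair. Some pair $e$ has $k_e\ge d/K^2$. Put $x=B_ek_e/k_0$.

Apply the one-query bound with $S=e$, together with Proposition 1. One query gives a collision with probability at most
$$\min\{e^{4-x},\,1-\Omega(1)\}\le e^{-\Omega(x)}.$$
Since $m\ge q$, we have $mx=\Omega(\lambda d)$. There are at most $(KN)^d$ labelings at distance $d$, and $\lambda=\ln^3N$. So the total probability that one of them survives is less than $1/(2N)$.

**The bound on $Q$.** Run the attack with $\sigma$ uniform on $S^N$ and replies $\lfloor F\rfloor$. By Fano's inequality, $\sigma$ has entropy $O(N/\ln N)$ given the queries and replies. Given only the queries and the histogram, $\sigma$ has entropy at least $N\ln|S|-K\ln(N+1)$, and each reply has entropy at most $C_S$. Thus $mC_S\ge N\ln|S|-O(N/\ln N)$ for every $S$. ∎

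### B.4 Proof of Lemma 2

Fix $y_0\in S$ and $p_0\in\Theta$. For $\sigma\in S^N$,
$$F(\sigma,\theta)=c+Y,\qquad Y=\sum_i\big(\Delta_{\sigma_iy_0}(\theta_i)-\Delta_{\sigma_iy_0}(p_0)\big),\tag{5}$$
where $c$ depends only on $\theta$ and $\operatorname{hist}(\sigma)$.

**(a)** Let $Y'$ be an independent copy of $Y$. Then $Y-Y'$ is a sum of $N$ independent symmetric variables with values in $D_S$. We have $\lfloor x+y\rfloor-\lfloor x\rfloor-\lfloor y\rfloor\in\{0,1\}$ for all reals $x,y$. Therefore
$$H(\lfloor F\rfloor\mid\operatorname{hist})\le H(\lfloor Y\rfloor)+\ln2=H(\lfloor Y\rfloor\mid Y')+\ln2\le H(\lfloor Y-Y'\rfloor)+2\ln2 .$$
The right side is at most $\mathcal H(D_S)+2$.

**(b)** We may assume that the attack is deterministic and makes exactly $m$ queries. Fix a histogram. Let $\mathcal T\subseteq\mathbb Z^m$ be the set of reply sequences produced by labelings in $S^N$ with this histogram.

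Put $d=N|S|$, and encode each labeling by its indicator vector $x\in\{0,1\}^d$, so that $|x|^2=N$. By (5), the $t$th score is $c_t+\langle a_t,x\rangle$ with $a_t\in D_S^d$. Here $(c_t,a_t)$ depends only on the earlier replies.

Let $s=\ln N$. For $y\in\mathcal T$ and every $z\in\mathbb Z^d$, define
$$W_y(z)=\exp\Big(-|z|^2/s-\sum_{t=1}^m(c_t+\langle a_t,z\rangle-y_t)^2\Big).$$
For fixed $z$, sum over $y_m$, then over $y_{m-1}$, and so on. Each summation contributes a factor of at most $\rho_1(\mathbb Z)<2$. Thus
$$\sum_{y\in\mathcal T}\sum_zW_y(z)\le2^m\rho_s(\mathbb Z^d).\tag{6}$$

We now show that each $y\in\mathcal T$ takes a definite share of this total. Let $x$ be a labeling that produces $y$, and let $M$ be the matrix with rows $a_t$. Then $W_y(x)\ge e^{-N/s-m}$. By the AM–GM inequality,
$$\tfrac12\big(W_y(x+u)+W_y(x-u)\big)\ge W_y(x)\,e^{-|u|^2/s-|Mu|^2}.$$
Summing over $u\in\mathbb Z^d$ gives, with $Z\sim\mathcal G_s^{\otimes d}$,
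$$\sum_zW_y(z)\ge e^{-N/s-m}\,\rho_s(\mathbb Z^d)\ \mathbb E\,e^{-|MZ|^2}.$$

The matrix $M$ is now fixed, and $\mathbb E|Z|^2=O(N\ln N)\le N\ln^2N$. So the coordinatewise floor $\lfloor MZ\rfloor$ has entropy at most $m\mathcal H(D_S)$. It therefore takes some value $r$ with probability at least $e^{-m\mathcal H(D_S)}$. By (G1) for the lattice $\{(u/\sqrt s,Mu):u\in\mathbb Z^d\}$,
$$\mathbb E\,e^{-|MZ|^2}\ge\mathbb E\,e^{-|MZ-r|^2}\ge e^{-m-m\mathcal H(D_S)}.$$

Comparing with (6) gives $|\mathcal T|\le\exp\big(N/\ln N+m(\mathcal H(D_S)+3)\big)$. There are at most $(N+1)^K$ histograms. Each reply sequence determines one output, and at most $e^{O(N/\ln N)}$ labelings lie within distance $N/\ln^2N$ of that output. Dividing by $|S|^N$ proves the claim. ∎

## Appendix C: Missing Details from Section 4

**Proof of Theorem 3.**

**Number of queries.** Since $\kappa/\sqrt h\to\infty$, a $1-o(1)$ fraction of the subsets of $[h]$ are central. Stage 1 therefore uses at most $(1+o(1))N/b+2^h=(1+o(1))Q$ queries. Stages 2 and 3 use $O(k\kappa\ln N)=o(Q)$ queries.

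**Reading a block.** For a function $\psi$ on $\{\pm1\}^h$, write
$$\hat\psi(I)=2^{-h}\sum_x\psi(x)\prod_{l\in I}x_l .$$
Within a frame, the loss at a datapoint with central set $I'$ depends only on $x_{I'}$. It thus contributes to the coefficient at $I$ only if $I\subseteq I'$. Datapoints of other frames contribute only at $I=\emptyset$.

Suppose the labels in all layers above $|I|$ are known, and no datapoint of the block at $I$ overflows. Take the coefficient of the replies at $I$, subtract the contributions of those layers, and multiply by $2^{|I|}$. By construction, the result is
$$G(\sigma)+2^{|I|}\hat\epsilon(I),$$
where $\epsilon$ is the curator's error on the frame and $G$ is given by (2). The decoder guesses the labeling of the block whose value of $G$ is closest.

This guess can be wrong only if the block is of one of the following three kinds.

1. *Overflowing.* For each datapoint,
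$$\mathbb E\sum_{S,j}|X_{i,S,j}|\le\sum_Sn_S\sqrt{Kt_S}=O(2^{-4\kappa}\sqrt N\ln^{3/2}N).$$
The number of available pairs is $2^{|I|-1}=\Omega(2^{-\kappa}\sqrt N/\ln N)$. By Markov's inequality and $b=O(\ln N)$, a block contains an overflowing datapoint with probability at most $4^{-\kappa}$.

2. *Noisy*, meaning that $2^{|I|}|\hat\epsilon(I)|>4^\kappa$. This forces $|\hat\epsilon(I)|>2^{\kappa-h/2}$. Parseval's identity gives $\sum_I\hat\epsilon(I)^2<1$, so each frame has at most $4^{-\kappa}2^h$ noisy blocks. Whatever the curator does, the noisy blocks contain $O(4^{-\kappa}N)$ datapoints in total.

3. *Ambiguous*, meaning that some other labeling $\sigma'$ of the block has $|G(\sigma)-G(\sigma')|\le2\cdot4^\kappa$. Fix $\sigma'$, and let $S$ be a largest component of the graph on $[K]$ with edges $\{\sigma_i,\sigma'_i\}$. Put $U=G(\sigma)-G(\sigma')$. By the path inequality, the characteristic function of $U$ lies between $0$ and $\exp(-t_S\sum_j(1-\cos\xi w_{S,j}))$. So $\mathbb E\,e^{-(U-y)^2}\le e^{-B_S}$ for every real $y$, and hence
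$$\Pr[|U|\le2\cdot4^\kappa]=O(4^\kappa e^{-B_S}).$$
At most $|S|^b\le2^{-10\kappa}e^{B_S}$ labelings $\sigma'$ give the same components. So a block is ambiguous with probability $O(2^{-8\kappa})$.

Let $\hat\sigma_i$ be the guess for datapoint $i$ when the higher layers are supplied correctly. By Markov's inequality, with probability $1-o(1)$ at most $k$ of these guesses are wrong. The set of wrong guesses is determined by $\sigma$ and Stage 1. It is therefore independent of the buckets in Stage 2.

**Repairing a layer.** Suppose the decoder is using the true histogram. Put $u_e(y)=\ell(y,p_e)-\ell(y,p'_e)$. A bucket query has value
$$\sum_{i=1}^N\ell(\sigma_i,p'_e)+\sum_{i\in\text{bucket}}u_e(\sigma_i),$$
and the first sum is known from the histogram.

To estimate $u_e(\sigma_i)$, take the reply for the bucket of $i$. Subtract the known sum, and subtract $u_e(\hat\sigma_{i'})$ for every other member $i'$ of the bucket. With probability at least $9/10$, all these other members were guessed correctly, and then the estimate has error less than $1$. By Chernoff's bound, with probability $1-o(1)$ the median over the repetitions has error less than $1$ for all $i$ and $e$ simultaneously.

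These medians determine $\sigma_i$. Indeed, for any $y\ne\sigma_i$, the pair $e=\{y,\sigma_i\}$ has $|u_e(y)-u_e(\sigma_i)|\ge2$, which rules out $y$. By induction over the layers, the run with the true histogram returns $\sigma$.

**Selecting the candidate.** The runs produce at most $(N+1)^K$ candidates, all determined before Stage 3 is sent. By Proposition 1, each Stage 3 query rules out any given wrong candidate with probability $\Omega(1)$. So with probability $1-o(1)$, the only candidate consistent with Stage 3 is $\sigma$.

Finally, $K^b=N^{O(1)}$, so the whole attack uses polynomially many operations. ∎
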